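# Design-Based Inference after Rerandomization with an Undisclosed Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Experimenters often draw many random assignments and implement the one they like best, without always reporting how it was chosen. The theory of rerandomization assumes that this rule, or at least its form, is known. We show that it is enough to know a list containing the rule, and we determine how long the list may be. Suppose that $n$ units have fixed, bounded potential outcomes, and that the assignment comes from one of $N$ arbitrary rules, each inspecting at most $T$ complete randomizations on average. If $\log T\cdot\log(NT)=o(n)$, then a single estimator and a single confidence interval work under all the rules. The estimator is asymptotically at least as precise as the difference in means under the best listed rule, and it attains the precision of perfect balance for up to $o(n)$ covariates. This needs no outcome model and no condition on the covariate values or the imbalance measures. For fixed $T$, the list may have $e^{o(n)}$ entries.

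The condition is sharp. With equal arms, the minimax mean squared error has order $n^{-1}+n^{-2}\min\{\log T,n\}\min\{\log(NT),n\}$, and it matches that of complete randomization to first order if and only if the condition holds. The lower bounds already hold for best-choice rerandomization using the Mahalanobis distance of one undisclosed covariate. Under a standard cryptographic assumption, disclosure can have computational value even when it has no statistical value.

## 1. Introduction

Inference from a randomized experiment can dispense with outcome models because the analyst knows how treatments were assigned (Neyman 1923; Fisher 1935). Rerandomization changes the assignment mechanism in order to improve covariate balance. The experimenter either draws assignments until one passes a balance check, or draws $T$ assignments and keeps the most balanced one. Morgan and Rubin (2012) accordingly asked that the criterion be fixed in advance and used in the analysis. For the Mahalanobis distance, Li, Ding and Rubin (2018) and Wang and Li (2022) developed the large-sample theory of the first scheme. Wang and Li (2023) did so for the second, which they named best-choice rerandomization.

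Practice often falls short of this standard. Bruhn and McKenzie (2009) found that rerandomization was common in field experiments but rarely described, and that the criteria varied. Wang and Li (2023) report that documentation has since improved, although the experiment they reanalyze used a measure outside their theory. An analyst may therefore not know which covariates were balanced, by which measure, or over how many draws. Ignoring the selection is not safe in general. We will see that choosing the best of $1000$ draws can multiply the mean squared error of the difference in means by about ten.

This paper asks how much the analyst needs to know. Wang and Li (2023) asked how large $T$ can be when the rule is known. We add a second quantity, the number $N$ of rules that the analyst cannot exclude. Both enter the answer through the product

$$\Lambda=\log T\cdot\log(NT).$$

When $\Lambda=o(n)$, we construct an estimator and a confidence interval that are valid under every listed rule. They attain the ideal precision of Wang and Li (2023) without knowledge of the rule that was used. When $\Lambda$ is not $o(n)$, there are lists for which every estimator suffers a first-order loss, and when $\Lambda/n\to\infty$ the root-$n$ rate is lost. For polynomially many draws, one analysis covers every imbalance measure that a program of $o(n/\log n)$ bits can compute from the recorded data. The analysis does not identify the rule. That would be impossible in general, since the assignment carries at most $\log T$ nats of information about it.

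Several lines of work are closely related. First, Li and Ding (2020) allow the analyst to lack information about a Mahalanobis design, and Zhao and Ding (2024) treat criteria based on balance tests. These results rely on the form of the criterion and on a Gaussian approximation for the covariate imbalance. Lu and Ding (2025) study the undisclosed selection of covariates at the analysis stage. Second, Banerjee et al. (2020) bound the decision-theoretic loss from an arbitrary best-of-$T$ rule by a multiple of $(\log T/n)^{1/2}$. This is the order of our root mean squared error at the extreme $\log N\ge n$. Minimax theory for known designs is developed by Hull (2026) and Sudijono, Dobriban and Tchetgen Tchetgen (2026). Third, Li and Zhao (2026) analyze nonadaptive designs as if they were sequential, and Lee and Ma (2024) fit the outcome adjustment by online learning. Both use known assignment probabilities. Fourth, for independent observations, Wang and Shah (2020) remove bias without an outcome model by making residuals nearly orthogonal to the possible errors in the propensity score. Kim et al. (2022) use the same principle, called multiaccuracy, for covariate shift.

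We borrow that principle and the transformed outcome of Wang and Shah. To enforce orthogonality for fixed outcomes and dependent assignments, we use defensive forecasting (Vovk, Takemura and Shafer 2005; Chernov et al. 2010). To our knowledge, the guarantee over arbitrary lists of rules, the threshold in $\Lambda$ and the matching lower bounds are new.

Section 2 sets up the problem. Section 3 constructs the estimator and bounds its error, and Section 4 shows that the bound is optimal. Section 5 gives confidence intervals, and Section 6 discusses limitations. All proofs are in the supplementary material.

## 2. Framework and Notation

### 2.1. Potential outcomes and complete randomization

There are $n$ units, of which $n_1$ are treated and $n_0=n-n_1$ are controls. Write $r_z=n_z/n$, and assume $r_1,r_0\ge2\eta$ for a fixed $\eta\in(0,1/4]$. The letter $C$ denotes constants that depend only on $\eta$.

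Unit $i$ has fixed potential outcomes $Y_i(1)$ and $Y_i(0)$. We assume that they lie in a known interval, which we rescale to $[-1,1]$. The estimand is $\tau=n^{-1}\sum_i\tau_i$, where $\tau_i=Y_i(1)-Y_i(0)$. The assignment is $Z\in\{0,1\}^n$, and we observe $Y_i=Y_i(Z_i)$.

Let $\nu$ be the law of $Z$ in the completely randomized experiment (CRE). Put $y_i=r_0Y_i(1)+r_1Y_i(0)$ and $y=(y_1,\dots,y_n)^\top$. The difference in means $\hat\tau$ satisfies

$$\hat\tau-\tau=\frac{y^\top(Z-r_1\mathbf 1)}{nr_1r_0}.\tag{1}$$

Limits are taken along sequences of finite populations. Every quantity except $\eta$ may depend on $n$.

### 2.2. Rerandomization with an undisclosed rule

We say that a design $\mu$ has *budget* $T$ if

$$\mu(z)\le T\nu(z)\quad\text{for every assignment }z.\tag{2}$$

Suppose that independent complete randomizations are drawn up to a stopping time with mean at most $T$, and that one of them is implemented. By Wald's identity, the expected number of draws equal to $z$ is at most $T\nu(z)$, so (2) holds. This covers best-choice rerandomization with any imbalance measure, threshold rerandomization with acceptance probability at least $1/T$, and optional stopping. Best-choice rules break ties at random.

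Stratified randomization with $s$ strata and a common treated proportion has budget $(n+1)^s$. Rerandomizing it multiplies the budgets, so such designs are covered as well. We take $T\ge3$ throughout.

The analyst knows a list $\mu_1,\dots,\mu_N$ of designs with budget $T$, and knows that $Z\sim\mu_j$ for some $j$. We write $\mathbb P_j$ and $\mathbb E_j$ for probability and expectation under $\mu_j$. The experimenter may choose $j$ with full knowledge of the potential outcomes. A procedure that changes its criterion after seeing the draws counts as a rule of its own.

Two examples show what the condition $\Lambda=o(n)$ allows.

(a) The experimenter applied one of a few standard measures to an unknown subset of $J$ recorded covariates, using an unknown number of draws up to $T$. Then $\log N\le J\log2+\log T+O(1)$. For fixed $T$, it suffices that $J=o(n)$.

(b) The imbalance measure of a best-choice rule was computed from the recorded data by some program of at most $b$ bits. Then $N\le2^{b+1}T$. For $T$ polynomial in $n$, it suffices that $b=o(n/\log n)$.

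### 2.3. The benchmark precision

For each $j$, the analyst chooses a subspace $\mathcal S_j\subset\mathbb R^n$ that contains $\mathbf 1$ and has dimension at most $K\le n$. A natural choice is the span of $\mathbf 1$ and the covariates that rule $j$ balances. Any choice is allowed, including the constants alone. Let $P_j$ be the orthogonal projection onto $\mathcal S_j$, and define

$$V_*=\min_{1\le j\le N}\frac{\|y-P_jy\|^2}{n^2r_1r_0}.\tag{3}$$

In the notation of Wang and Li (2023), the $j$th term is $(1-1/n)V_{\tau\tau}(1-R_j^2)$. Here $V_{\tau\tau}$ is the variance of $\hat\tau$ under the CRE, and $R_j^2$ is its squared multiple correlation with the mean differences of the $j$th set of covariates. Thus $V_*$ is their ideal variance under perfect balance, for the most predictive covariates on the list.

## 3. Estimation under an undisclosed rule

### 3.1. A sequentially adjusted estimator

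We go through the units in a fixed order. The conditional treatment probabilities under the CRE and under rule $j$ are

$$q_i=\frac{n_1-\sum_{l<i}Z_l}{n-i+1},\qquad p_{ij}=\mathbb P_j(Z_i=1\mid Z_1,\dots,Z_{i-1}).$$

We set $p_{ij}=q_i$ if the observed history is impossible under $\mu_j$. Let $w_i=1/\{q_i(1-q_i)\}$ if $\eta\le q_i\le1-\eta$, and let $w_i=0$ otherwise. Our estimator is

$$\hat\tau_f=\frac1n\sum_{i=1}^n\psi_i,\qquad\psi_i=w_i(Z_i-q_i)(Y_i-f_i),\tag{4}$$

where the forecast $f_i$ uses only the assignments and outcomes of earlier units.

Put $m_i=(1-q_i)Y_i(1)+q_iY_i(0)$. Checking the two values of $Z_i$ gives

$$\psi_i-\tau_i=w_i(Z_i-q_i)(m_i-f_i)\qquad\text{when }w_i>0.\tag{5}$$

Under rule $j$, the conditional means of these terms add up to $\sum_iw_i(p_{ij}-q_i)(m_i-f_i)$. The budget implies that $\sum_i(p_{ij}-q_i)^2$ is of order $\log T$ at most. Without adjustment, the sum of conditional means can be of order $(n\log T)^{1/2}$. If the residuals $m_i-f_i$ were independent noise, it would be at most of order $\Lambda^{1/2}$ for all $j$ at once. We choose forecasts that force the residuals of any fixed population to behave in this way.

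Since $m_i$ is unobserved, the forecasts are trained on

$$\tilde Y_i=w_i(Z_i-q_i)^2Y_i\in[-B,B],\qquad B=1/\eta.$$

When $w_i>0$, this has conditional mean $m_i$ under the CRE. For each $j$, take a matrix whose columns form an orthogonal basis of $\mathcal S_j$, each of squared length $n/K$, and let $x_{ij}^\top$ be its $i$th row. Let $h_{ij}$ be the running ridge prediction

$$x_{ij}^\top\Big(I+\sum_{l\le i}x_{lj}x_{lj}^\top\Big)^{-1}\sum_{l<i}x_{lj}\tilde Y_l,\tag{6}$$

truncated to $[-B,B]$.

Put $\lambda=\{\log(NT)/\log T\}^{1/2}$. At step $i$, rule $j$ contributes three functions of a candidate forecast $f$:

$$\lambda w_i(p_{ij}-q_i),\qquad-\lambda w_i(p_{ij}-q_i),\qquad(h_{ij}-f)/B^2.\tag{7}$$

The first two will control the bias, and the third the variance. Denote all these functions by $a_{ik}(f)$, $1\le k\le3N$, and define

$$g_{ik}(f,u)=a_{ik}(f)(u-f)-\tfrac12B^2a_{ik}(f)^2,$$

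$$\Phi_i(f,u)=\sum_{k=1}^{3N}\exp\Big\{\sum_{l<i}g_{lk}(f_l,\tilde Y_l)+g_{ik}(f,u)\Big\}.$$

The forecast $f_i$ is the smallest zero in $[-B,B]$ of the continuous function

$$f\mapsto\Phi_i(f,B)-\Phi_i(f,-B).\tag{8}$$

If this function is positive on the whole interval, we take $f_i=B$. If it is negative on the whole interval, we take $f_i=-B$.

### 3.2. Precision under every listed rule

Define

$$\delta_n=\sqrt{\frac{\log T\,\log(nNT)}{n}}+\frac\Lambda n+\frac Kn\log\Big(1+\frac nK\Big).$$

Since $\log T\le\Lambda^{1/2}$, we have $\delta_n\to0$ exactly when $\Lambda=o(n)$ and $K=o(n)$.

**Theorem 1.** For every list of $N$ designs with budget $T$, and all potential outcomes in $[-1,1]$,

$$\max_{1\le j\le N}\mathbb E_j(\hat\tau_f-\tau)^2\le V_*+\frac{C\delta_n}{n}.$$

The bound holds at every sample size. The covariates may be discrete, heavy-tailed or nearly as numerous as the units. The imbalance measures need not be convex or symmetric, and the rules may even be chosen to bias the difference in means.

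**Remark 1.** The $p_{ij}$ can be simulated. For best-choice rules, $O(Nn^3T^2)$ evaluations of the imbalance measures give approximations under which Theorems 1 and 4 remain true (Section A4). Apart from $n$ one-dimensional root searches, the remaining computation is polynomial in $n$ and $N$.

**Remark 2.** The reference design need not be the CRE. Consider any $N$ designs on $\{0,1\}^n$ whose conditional treatment probabilities lie in $[\eta,1-\eta]$, such as biased-coin minimization with undisclosed factors and weights. Using their average in place of $\nu$ gives mean squared error at most $C\{n^{-1}+n^{-2}\log^2(3N)\}$ (Section A4).

### 3.3. Improvement over the difference in means

A general rule does not come with a set of covariates. Its gain in precision is nevertheless confined to a small subspace, which can be read off from

$$\Omega_j=\frac{\mathbb E_j\{(Z-r_1\mathbf 1)(Z-r_1\mathbf 1)^\top\}}{r_1r_0}.$$

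**Corollary 1.** Suppose that $\Lambda=o(n)$ and $K=o(n)$, and that each $\mathcal S_j$ contains orthonormal eigenvectors for the $\lceil n^{2/3}\rceil$ smallest eigenvalues of $\Omega_j$. Then, uniformly over the potential outcomes,

$$\max_j\mathbb E_j(\hat\tau_f-\tau)^2\le\min_j\mathbb E_j(\hat\tau-\tau)^2+o(1/n).$$

In words, our estimator under the worst listed rule is asymptotically at least as precise as the difference in means under the best one.

## 4. Optimality and the value of disclosure

In this section $n$ is even, $n_1=n_0$, and $T$ is an integer.

### 4.1. The minimax risk

Define

$$\mathcal R_n(N,T)=\sup_{\mu_1,\dots,\mu_N}\ \inf_{\tilde\tau}\ \max_j\ \sup_{Y(1),Y(0)\in[-1,1]^n}\mathbb E_j(\tilde\tau-\tau)^2.$$

The outer supremum is over lists with budget $T$, with repetitions allowed. The infimum is over all estimators, which may be randomized and may depend on the list. For a known CRE, the corresponding minimax risk is $\{4+o(1)\}/n$.

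**Theorem 2.** Let $\bar\Lambda=\min\{\log T,n\}\cdot\min\{\log(NT),n\}$.

(i) There are absolute constants $c,C,n_*>0$ such that, for all $n\ge n_*$, $N\ge1$ and $T\ge3$,

$$c\Big(\frac1n+\frac{\bar\Lambda}{n^2}\Big)\le\mathcal R_n(N,T)\le C\Big(\frac1n+\frac{\bar\Lambda}{n^2}\Big).$$

(ii) Along any sequence of $(N,T)$, we have $n\mathcal R_n(N,T)\to4$ if and only if $\Lambda=o(n)$.

Both statements remain true if every listed design must be a best-choice rerandomization with $T$ draws that uses the Mahalanobis distance of a single covariate.

The theorem describes a trade-off between the number of draws and the detail in which the rule must be reported.

| Number of draws | No first-order loss if and only if |
|---|---|
| $T$ fixed | $\log N=o(n)$ |
| $\log T\asymp\log n$ | $\log N=o(n/\log n)$ |
| $\log T\asymp n^\beta$, $0<\beta<1/2$ | $\log N=o(n^{1-\beta})$ |

When $\log T$ is of order $n^{1/2}$ or more, even a fully disclosed rule can cause a first-order loss.

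### 4.2. Very long lists and computational limits

Let $c_T=\mathbb E\{(\max_{t\le T}\xi_t)^2\}$, where the $\xi_t$ are independent standard Gaussian variables. For example, $c_{1000}\approx10.6$.

**Theorem 3.** Fix $T\ge3$, and consider best-choice rerandomizations with $T$ draws that use the Mahalanobis distance of a single covariate.

(i) There is a list of $2^{n-1}$ such designs for which every estimator has worst-case mean squared error at least $\{4c_T-o(1)\}/n$.

(ii) Suppose that one-way functions secure against polynomial-size circuits exist, and fix $\beta\in(0,1)$. There is a list of $2^{\lceil n^\beta\rceil}$ such designs, with covariates computable from their indices in time polynomial in $n$, for which the same lower bound holds for every estimator computed by polynomial-size circuits.

Both bounds hold with outcomes restricted to $\{-1,0,1\}$.

Part (i) shows that some knowledge of the rule is indispensable. Without it, $1000$ draws can cost about nine tenths of the effective sample size.

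For the list in part (ii), Theorem 1 recovers the risk $\{4+o(1)\}/n$, but no efficient estimator does. Once the index of the rule is disclosed, Remark 1 applies with $N=1$. For this list, therefore, the first-order value of disclosure is entirely computational.

The covariates in our lower bounds each have one outlying unit, which is what allows a balance criterion to do harm. These are worst-case results, and a particular list may be easier.

## 5. Statistical inference under an undisclosed rule

Let $t=(\tau_1,\dots,\tau_n)^\top$. We estimate the vectors $y$ and $t$ by

$$\hat y_i=\frac{r_0}{r_1}Z_iY_i+\frac{r_1}{r_0}(1-Z_i)Y_i,\qquad\hat t_i=\frac{Z_iY_i}{r_1}-\frac{(1-Z_i)Y_i}{r_0}.$$

Define

$$\hat Q=\|\hat t\|^2-\frac{\max_j\|P_j\hat y\|^2}{r_1r_0},\qquad\hat V=\frac{(\hat Q-\max_j\|P_j\hat t\|^2)_+}{n^2},\qquad\hat W=\frac{(\hat Q-\sum_i\psi_i^2)_+}{n^2}.$$

The forecasts may predict the outcomes better than any of the subspaces do. This extra gain is random, and it can prevent $\hat\tau_f$ from being asymptotically Gaussian. The statistic $\hat W$ estimates the gain. We offset it by setting

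$$\check\tau=\hat\tau_f+\hat W^{1/2}\xi,$$

where $\xi$ is a standard Gaussian variable independent of the data.

**Condition 1.** As $n\to\infty$, $\delta_n=o(nV_*)$.

If $nV_*$ is bounded away from zero, Condition 1 says only that $\Lambda=o(n)$ and $K=o(n)$. Its general form also allows the range of the outcomes to grow relative to their residual standard deviation.

Let $V_{\rm het}=n^{-2}\min_j\|t-P_jt\|^2$ measure the unexplained effect heterogeneity, and let $z_\alpha$ be the standard Gaussian $\alpha$-quantile.

**Theorem 4.** Under Condition 1, the following hold uniformly over $j$, for every $\alpha\in(0,1)$.

(i) $V_*^{-1/2}(\check\tau-\tau)$ converges in distribution to $\mathcal N(0,1)$, and $\hat V=V_*+V_{\rm het}+o_{\mathbb P}(V_*)$.

(ii) The interval $\check\tau\pm z_{1-\alpha/2}\hat V^{1/2}$ has asymptotic coverage at least $1-\alpha$. Its coverage tends to $1-\alpha$ if $V_{\rm het}=o(V_*)$.

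(iii) The interval $\hat\tau_f\pm z_{1-\alpha/4}\hat V^{1/2}$, which does not use $\xi$, has asymptotic coverage at least $1-\alpha$.

The limit in (i) is the same under every rule. Suppose that the true rule uses the Mahalanobis distance and that its covariates lie in one of the $\mathcal S_j$. Then $V_*+V_{\rm het}$ is at most the quantity estimated by the variance estimator in the Wald interval of Wang and Li (2023, Theorem 7). The interval in (ii) is therefore asymptotically no longer than theirs, although theirs uses knowledge of the rule. At the 95% level, avoiding the auxiliary variable replaces $1.96$ by $2.24$.

The theorem extends to continuous families of criteria.

**Corollary 2.** Let $\mathcal M$ be a class of imbalance measures such that the sets $\{(z,z'):M(z)<M(z')\}$, $M\in\mathcal M$, have Vapnik–Chervonenkis dimension at most $d\ge1$. If $d\log^2T=o(n)$, then there is a list with $\Lambda=o(n)$ that has the following property. Whenever Condition 1 holds for this list, the conclusions of Theorem 4 hold uniformly over all best-choice rerandomizations with at most $T$ draws and a measure in $\mathcal M$.

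For instance, the class of all quadratic forms in the mean differences of $J$ covariates satisfies the assumption with $d=J(J+1)/2$.

## 6. Discussion

Design-based inference after rerandomization requires much less than knowledge of the design. A list of candidate rules suffices, at no first-order cost, precisely when $\log T\cdot\log(NT)=o(n)$.

The results have limitations. The list must contain the true rule, so a choice based on unrecorded information is generally not covered. Theorem 3 shows that some restriction of this kind is necessary. The outcomes must have a known range. Our estimator is less transparent than the difference in means, and we have neither optimized its constants nor studied it numerically. Together with Theorem 3(ii), these are good reasons to keep reporting the rule. It remains open whether a natural estimator achieves the Gaussian limit in Theorem 4 without auxiliary randomization, over the whole range $\Lambda=o(n)$.

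---

# Supplementary Material

Write $L=\log T$ and $H=\log(NT)$, so that $1\le L\le H$ and $\Lambda=LH$. We will use the following tail bound. Under any design with budget $T$, for every fixed nonzero $a\in\mathbb R^n$ and every $x>0$,

$$\mathbb P\{|a^\top(Z-r_1\mathbf 1)|>x\}\le2T\exp(-x^2/\|a\|^2).\tag{A1}$$

To see this, recall that the $Z_i$ are negatively associated under $\nu$ (Joag-Dev and Proschan 1983). Split $a$ into its positive and negative parts, and apply the Cauchy–Schwarz inequality and Hoeffding's lemma. This gives $\mathbb E_\nu\exp\{a^\top(Z-r_1\mathbf 1)\}\le\exp(\|a\|^2/4)$. Chernoff's bound and (2) then give (A1).

## A1. Proof for the precision of the estimator

Fix the true index $j$ and drop it from $\mathbb E_j$, $\mathbb P_j$ and $p_{ij}$. Let $\mathcal F_i$ be generated by $Z_1,\dots,Z_i$. The quantities $q_i,p_i,w_i,m_i,f_i$ are $\mathcal F_{i-1}$-measurable and bounded by $C$. Put

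$$d_i=p_i-q_i,\qquad D=\sum_id_i^2,\qquad\epsilon_i=|d_i|+|q_i-r_1|,\qquad b=\#\{i:w_i=0\}.$$

Note that $w_i=0$ implies $|q_i-r_1|>\eta$, and hence $\epsilon_i>\eta$. The proof of Theorem 1 rests on three lemmas.

**Lemma A1.** For every realization of the data and every $k$,

$$\sum_{i=1}^ng_{ik}(f_i,\tilde Y_i)\le\log(3N).$$

*Proof.* Let $\Psi_i=\sum_k\exp\{\sum_{l\le i}g_{lk}(f_l,\tilde Y_l)\}$, so that $\Psi_0=3N$ and $\Psi_i=\Phi_i(f_i,\tilde Y_i)$. Fix the past, and let $U$ take the values $\pm B$ with mean $f_i$. Hoeffding's lemma gives $\mathbb E_U\exp\{g_{ik}(f_i,U)\}\le1$ for each $k$. Hence $\mathbb E_U\Phi_i(f_i,U)\le\Psi_{i-1}$.

In each of the three cases in the definition of $f_i$,

$$\mathbb E_U\Phi_i(f_i,U)=\max\{\Phi_i(f_i,B),\Phi_i(f_i,-B)\}.$$

Since $\Phi_i(f_i,\cdot)$ is convex and $|\tilde Y_i|\le B$, this maximum is at least $\Psi_i$. Therefore $\Psi_n\le3N$. ∎

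**Lemma A2.** We have $\mathbb ED^2\le CL^2$, $\mathbb Eb^2\le CL^2$, and $\Gamma:=\mathbb E\sum_i\epsilon_i^2\le CL\log(en)$.

*Proof.* Let $\ell_i$ be the ratio of the conditional probabilities of the observed $Z_i$ under $\nu$ and under $\mu_j$. Then

$$\mathbb E(\ell_i^{1/2}\mid\mathcal F_{i-1})=\sqrt{p_iq_i}+\sqrt{(1-p_i)(1-q_i)}\le\sqrt{1-d_i^2}\le e^{-d_i^2/2}.$$

For the first inequality, write $p_i=\sin^2\theta$ and $q_i=\sin^2\theta'$ with $\theta,\theta'\in[0,\pi/2]$. The sum of square roots is $\cos(\theta-\theta')$, and $d_i=\sin(\theta+\theta')\sin(\theta-\theta')$.

It follows that $\mathbb E(e^{D/2}\prod_i\ell_i^{1/2})\le1$. By (2), $\prod_i\ell_i\ge1/T$. Thus $\mathbb Ee^{D/2}\le T^{1/2}$ and $\mathbb P(D>L+x)\le e^{-x/2}$, which proves the first claim.

Next, $q_i$ is the treated fraction among the last $n-i+1$ units. The inequality of Hoeffding (1963) for sampling without replacement, together with (2), gives

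$$\mathbb P(|q_i-r_1|>x)\le2T\exp\{-2(n-i+1)x^2\}.$$

Integration yields $\mathbb E(q_i-r_1)^2\le CL/(n-i+1)$, and the bound on $\Gamma$ follows. If $b\ge k$, then $|q_i-r_1|>\eta$ for some $i$ with $n-i+1\ge k$. Hence $\mathbb P(b\ge k)\le CTe^{-2\eta^2k}$, which gives $\mathbb Eb^2\le CL^2$. ∎

In particular, $\mathbb E\sum_i\epsilon_i\le(n\Gamma)^{1/2}\le Cn\delta_n$. Define a martingale sum and its predictable variation by

$$X=\sum_iw_i(Z_i-p_i)(m_i-f_i),\qquad\langle X\rangle=\sum_iw_i^2p_i(1-p_i)(m_i-f_i)^2.$$

**Lemma A3.**

(i) $n(\hat\tau_f-\tau)=X+R$, where $\mathbb ER^2\le C\Lambda$.

(ii) $\mathbb E(\langle X\rangle-n^2V_*)_+\le Cn\delta_n$.

(iii) $\mathbb E\big|\sum_i\psi_i^2-\|t\|^2-\langle X\rangle\big|\le Cn\delta_n$.

*Proof.* When $w_i>0$,

$$\tilde Y_i-m_i=c_i(Z_i-q_i),\qquad c_i=\frac{1-q_i}{q_i}Y_i(1)-\frac{q_i}{1-q_i}Y_i(0).\tag{A2}$$

Set $c_i=0$ when $w_i=0$. Then $c_i$ is $\mathcal F_{i-1}$-measurable and bounded by $2B$.

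(i) By (5) and (A2),

$$R=\sum_iw_id_i(\tilde Y_i-f_i)-\sum_iw_ic_id_i(Z_i-p_i)-\sum_iw_ic_id_i^2-\sum_{i:w_i=0}\tau_i.$$

Lemma A1, applied to the first two functions in (7) for the true rule, gives

$$\Big|\sum_iw_id_i(\tilde Y_i-f_i)\Big|\le\frac{\log(3N)}\lambda+C\lambda D.\tag{A3}$$

Since $\log(3N)\le H$ and $\lambda^2=H/L$, Lemma A2 bounds the second moment of (A3) by $CLH$. The second term of $R$ is a martingale sum with second moment at most $C\,\mathbb ED\le CL$. The last two terms are together at most $C(D+b)$ in absolute value, and so have second moment at most $CL^2$.

(ii) Let $j_*$ attain the minimum in (3), and put $y^*=P_{j_*}y$. For the third function in (7) with index $j_*$,

$$g_{ik}(f_i,\tilde Y_i)=\frac{(\tilde Y_i-f_i)^2-(\tilde Y_i-h_{ij_*})^2}{2B^2}.$$

We use the following deterministic bound of Vovk (2001) and Azoury and Warmuth (2001). For any responses $\tilde Y_i\in[-B,B]$, any regressors $x_i$ and any vector $\beta$, the cumulative squared error of the predictions (6) is at most

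$$\sum_i(\tilde Y_i-\beta^\top x_i)^2+\|\beta\|^2+B^2\log\det\Big(I+\sum_ix_ix_i^\top\Big).$$

Truncating the predictions to $[-B,B]$ can only reduce the error. In our case $\sum_ix_ix_i^\top=(n/K)I$, and $y_i^*=\beta^\top x_i$ for some $\beta$ with $\|\beta\|^2\le K$. Together with Lemma A1, this gives

$$\sum_i\{(\tilde Y_i-f_i)^2-(\tilde Y_i-y_i^*)^2\}\le2B^2\log(3N)+K+B^2K\log(1+n/K)\le Cn\delta_n.$$

Expanding the squares, we obtain

$$\sum_i(y_i-f_i)^2\le\|y-y^*\|^2+Cn\delta_n+2\sum_i(f_i-y_i^*)(\tilde Y_i-y_i).\tag{A4}$$

For every $i$, we have $|\mathbb E(\tilde Y_i\mid\mathcal F_{i-1})-y_i|\le C\epsilon_i$. This follows from (A2) when $w_i>0$, and from $\epsilon_i>\eta$ otherwise. Also, $\sum_i(f_i-y_i^*)^2\le Cn$. Splitting the last sum in (A4) into a martingale and its compensator therefore bounds its expected absolute value by $Cn^{1/2}+C(n\Gamma)^{1/2}\le Cn\delta_n$.

Finally, for every $i$,

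$$\Big|w_i^2p_i(1-p_i)(m_i-f_i)^2-\frac{(y_i-f_i)^2}{r_1r_0}\Big|\le C\epsilon_i.$$

Indeed, when $w_i>0$, the first term is Lipschitz in $(p_i,q_i)$ and equals the second at $p_i=q_i=r_1$. When $w_i=0$, we again use $\epsilon_i>\eta$. Summing over $i$ and using (A4) proves (ii).

(iii) The $i$th term of $\langle X\rangle$ is $\mathrm{Var}(\psi_i\mid\mathcal F_{i-1})$, and $|\mathbb E(\psi_i\mid\mathcal F_{i-1})-\tau_i|\le C\epsilon_i$. Hence $\sum_i\mathbb E(\psi_i^2\mid\mathcal F_{i-1})$ differs from $\langle X\rangle+\|t\|^2$ by at most $C\sum_i\epsilon_i$. It differs from $\sum_i\psi_i^2$ by a martingale sum with second moment at most $Cn$. ∎

**Proof of Theorem 1.** We have $\mathbb EX^2=\mathbb E\langle X\rangle\le Cn$. By Lemma A3 and the Cauchy–Schwarz inequality,

$$\mathbb E(X+R)^2\le n^2V_*+Cn\delta_n+C(n\Lambda)^{1/2}+C\Lambda\le n^2V_*+Cn\delta_n.\qquad∎$$

**Proof of Corollary 1.** Fix $j$ and put $k=\lceil n^{2/3}\rceil$. Let $\Pi$ project onto the $k$ chosen eigenvectors of $\Omega_j$, and let $\omega$ be the $k$th smallest eigenvalue. With $p=(p_1,\dots,p_n)^\top$, we have $\mathbb E\|p-r_1\mathbf 1\|^2\le\Gamma$. The coordinates of $Z-p$ are martingale differences, so

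$$\frac k4\ge\mathbb E\|\Pi(Z-p)\|^2=\sum_i\Pi_{ii}\,\mathbb E\{p_i(1-p_i)\}\ge r_1r_0k-(k\Gamma)^{1/2}.$$

The last step uses $\sum_i\Pi_{ii}^2\le k$. Expanding the square gives

$$r_1r_0k\,\omega\ge\mathbb E\|\Pi(Z-r_1\mathbf 1)\|^2\ge r_1r_0k-2(k\Gamma)^{1/2}.$$

Since $L=o(n^{1/2})$, Lemma A2 gives $\Gamma=o(k)$. Thus $\omega\ge1-o(1)$, uniformly in $j$. By (1),

$$\mathbb E_j(\hat\tau-\tau)^2=\frac{y^\top\Omega_jy}{n^2r_1r_0}\ge\frac{\omega\|y-\Pi y\|^2}{n^2r_1r_0}\ge\omega V_*.$$

The result follows from $V_*\le C/n$ and Theorem 1. ∎

## A2. Proof for the optimality results

In this section $n_1=n_0$. Put $S=2Z-\mathbf 1$. The Mahalanobis distance of a single covariate $x\in\mathbb R^n$ is proportional to $(x^\top S)^2$.

We begin with a prior that reduces the problem to estimating a location parameter. Let $G$ be a fixed set of $n-o(n)$ units, and let $s$ satisfy $n^{1/2}\le s=o(n)$. Let $(Z,u)$ be a random pair, where $Z$ is a balanced assignment and $u\in\{\pm1\}^G$.

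Independently of this pair, draw a uniform subset $A\subset G$ of size $m=\lceil(sn)^{1/2}\rceil$, and independent uniform variables $\theta_1,\theta_0\in[0,1]$. For $i\in A$, let the $Y_i(z)$ be conditionally independent signs, equal to $1$ with probability $\theta_z$. For $i\in G\setminus A$, put $Y_i(1)=Y_i(0)=u_i$.

**Lemma A4.** Suppose that the law of $(Z,u)$ is invariant under permutations of the units in $G$, and under $u\mapsto-u$. Put $F_z=\sum_{i\in G:Z_i=z}u_i$. If $F_1$ and $F_0$ are $O_{\mathbb P}(s)$, and $(F_1-F_0)/s$ converges in distribution to $\zeta$, then

$$\liminf_{n\to\infty}s^{-2}\,\mathbb E\,\mathrm{Var}\Big(\sum_{i\in G}\tau_i\ \Big|\ Z,(Y_i)_{i\in G}\Big)\ge4\,\mathbb E\zeta^2.$$

*Proof.* In this proof, $m_z$ denotes the number of units of $A$ in arm $z$. Let $\Theta_z$ and $\Xi_z$ be the sums of the observed outcomes in arm $z$ over $A$ and over $G\setminus A$. Write $\Theta=(\Theta_1,\Theta_0)$, $\Xi=(\Xi_1,\Xi_0)$ and $W=(Z,m_1)$.

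Revealing $m_1$ can only reduce the expected conditional variance. By permutation invariance, given $W$ and $\Theta+\Xi$, the observed signs are uniformly arranged within each arm of $G$, independently of $\sum_{i\in G}\tau_i$. It is therefore enough to bound the risk of estimators of the form $\phi(W,\Theta+\Xi)$.

Given $(Z,A,u)$, the $\Theta_z$ are independent and uniform on $\{-m_z,-m_z+2,\dots,m_z\}$. Laplace's rule of succession gives

$$\mathbb E\Big(\sum_{i\in G}\tau_i\ \Big|\ Z,A,u,\Theta\Big)=\kappa^\top\Theta,\qquad\kappa=\Big(\frac{m+2}{m_1+2},\,-\frac{m+2}{m_0+2}\Big).$$

The risk of $\phi$ is thus at least $\mathbb E\{g(W,\Theta+\Xi)-\kappa^\top\Xi\}^2$, where $g(W,\sigma)=\kappa^\top\sigma-\phi(W,\sigma)$.

Put $a=(sm)^{1/2}$, so that $s\ll a\ll m\ll n$. Given $W$, the coordinates of $\Xi$ and of $\Theta+\Xi$ have fixed parities. Take any $\sigma$ with the latter parities and with $|\sigma_z|\le m_z-a$ for $z=0,1$. For every $e$ with $\|e\|_\infty\le a$,

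$$\mathbb P(\Theta+\Xi=\sigma,\ \Xi=e\mid W)=\frac{\mathbb P(\Xi=e\mid W)}{(m_1+1)(m_0+1)}.$$

The conditional law of $\Xi$ is symmetric. So when we sum $\{g(W,\sigma)-\kappa^\top e\}^2$ over these $e$ with these weights, the cross term vanishes. There are at least $\prod_z(m_z-a-1)_+$ admissible values of $\sigma$. The risk is therefore at least

$$\mathbb E\Big[\prod_{z=0,1}\frac{(m_z-a-1)_+}{m_z+1}\cdot(\kappa^\top\Xi)^2\,1\{\|\Xi\|_\infty\le a\}\Big].\tag{A5}$$

Now $m_z/m\to1/2$ in probability, so $\kappa\to(2,-2)$ in probability. Given $(Z,u)$, the difference $F_z-\Xi_z$ has mean $mF_z/|G|$ and variance at most $m$. It is thus $o_{\mathbb P}(s)$. The integrand in (A5), divided by $s^2$, converges in distribution to $4\zeta^2$. Fatou's lemma completes the proof. ∎

The next construction aligns the design and the outcomes with the same hidden direction, in the spirit of Robins and Ritov (1997). Take $G=\{2,\dots,n\}$, and set both potential outcomes of unit $1$ to zero. For $v\in\{\pm1\}^G$, let $\mu_v$ be the best-choice rerandomization with $T$ draws and covariate $x=(n,v_2,\dots,v_n)$. Then

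$$x^\top S=S_1(n-U),\qquad U=-S_1\sum_{i\in G}v_iS_i,\qquad|U|<n.$$

Hence $\mu_v$ selects a draw with the largest $U$. Call that value $U_*$.

Fix $\rho\in[0,1]$. Given $v$, draw $Z\sim\mu_v$. Independently of $Z$, draw a uniform sign $\omega$, and then independent signs $u_i$ with means $\omega\rho v_i$. Let $\mathsf P_v$ be the law of $(Z,\omega,u)$, and let $\bar{\mathsf P}$ be its average over uniform $v$.

The law $\bar{\mathsf P}$ has the two invariances required in Lemma A4. Under it, the $u_i$ are independent uniform signs, so $F_1+F_0=O_{\mathbb P}(n^{1/2})$. Moreover,

$$F_1-F_0=-\omega S_1\rho\,U_*+F'.\tag{A6}$$

Given $(v,Z,\omega)$, the term $F'$ is a sum of independent, bounded, centered variables with total variance $(n-1)(1-\rho^2)$. If $\rho\to\rho_0$, then $n^{-1/2}F'$ is asymptotically $\mathcal N(0,1-\rho_0^2)$ and asymptotically independent of the first term.

**Lemma A5.** Let $v$ be uniform.

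(i) If $T$ is fixed, then $n^{-1/2}U_*$ converges in distribution to $\max_{t\le T}\xi_t$. Moreover, $c_T>1$ for $T\ge3$.

(ii) If $T\to\infty$ and $L=o(n)$, then $c(nL)^{1/2}\le U_*\le C(nL)^{1/2}$ with probability tending to one, for absolute constants $c,C>0$.

*Proof.* We may condition on $v$ with $|\sum_iv_i|\le n^{2/3}$, an event whose probability tends to one. The $T$ values of $U$ are then independent.

(i) The central limit theorem for the hypergeometric distribution, applied given $S_1$, shows that $n^{-1/2}U$ is asymptotically standard Gaussian for each draw. This proves the convergence. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Two integrations by parts give

$$c_T=1+\tfrac12T(T-1)(T-2)\int\varphi^3\Phi^{T-3}>1.$$

(ii) The upper bound follows from (A1). For the lower bound, generate a complete randomization by pairing the units uniformly at random and treating a random member of each pair. Let $k$ be the number of pairs inside $G$ whose two values of $v$ differ. Given the pairing and $S_1$, the variable $U$ is a fixed sign plus twice a sum of $k$ independent uniform signs.

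We have $\mathbb Ek=\{1/4+o(1)\}n$ and $k\le n/2$. Hence $\mathbb P(k\ge n/10)\ge1/4$ for large $n$. By the standard binomial tail estimate, a sum of $k$ uniform signs is at least $x$ with probability at least $c'e^{-C'x^2/k}$ for $0\le x\le k/4$, where $c',C'>0$ are absolute constants. For a small enough $c$, each draw therefore has $U\ge c(nL)^{1/2}$ with probability at least $cT^{-1/2}$. The probability that all $T$ draws fail is at most $\exp(-cT^{1/2})\to0$. ∎

**Proof of Theorem 2.** Write $\bar L=\min(L,n)$, $\bar H=\min(H,n)$ and $\mathcal R=\mathcal R_n(N,T)$. Note that $\bar\Lambda=o(n)$ if and only if $\Lambda=o(n)$.

*Upper bounds.* If $H\le n$, apply Theorem 1 with $K=1$ and $\eta=1/4$. Then $V_*\le4/n$ and $\delta_n\le C(1+\Lambda/n)$. If $H>n$, use the difference in means. By (1) and (A1), its mean squared error is at most $C\bar L/n=C\bar\Lambda/n^2$. This proves the upper bound in (i). Theorem 1 also gives $\limsup n\mathcal R\le4$ when $\Lambda=o(n)$.

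*Reduction of the lower bounds.* We prove two claims along an arbitrary sequence of $(n,N,T)$ with $n\to\infty$, using only single-covariate best-choice designs.

(a) $\liminf n\mathcal R\ge4$.

(b) If $\liminf\bar\Lambda/n>0$, then $\liminf(n^2\mathcal R-4n)/\bar\Lambda>0$.

These claims complete the proof of (ii). They also exclude any sequence along which $n^2\mathcal R/(n+\bar\Lambda)\to0$, which proves the lower bound in (i).

For (a), use the covariate $(1,0,\dots,0)$. Its Mahalanobis distance is constant, so the design is the CRE. Apply Lemma A4 with $G=\{1,\dots,n\}$, $s=n^{1/2}$, and uniform signs $u$ independent of $Z$. Then $\zeta$ is standard Gaussian, and (a) follows.

For (b), it suffices to show that every subsequence has a further subsequence on which the claim holds. We may thus assume that $\bar\Lambda/n\to\gamma\in(0,\infty]$, and that one of the following two cases occurs.

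*Case 1: $\bar H=O(\bar L)$.* One design is enough. Put $k=\lfloor\bar L/4\rfloor$, so that $k^2\asymp\bar\Lambda$. Use the covariate whose first entry is $k-1$, whose next $k-1$ entries are $-1$, and whose other entries are zero.

The Mahalanobis distance vanishes exactly when the first $k$ units share an arm. Since $k\le n/4$, a single draw has this property with probability at least $3^{-k}\ge1/T$. The selected draw therefore has it with probability at least $1-e^{-1}>1/2$.

Set $Y_i(z)=\sigma_z$ for $i\le k$, where $\sigma_1$ and $\sigma_0$ are independent uniform signs. When these units share an arm, one of the two signs is unobserved. The expected posterior variance of $\sum_{i\le k}\tau_i$ is thus at least $k^2/2$.

If $\gamma=\infty$, set all other outcomes to zero, and (b) follows. If $\gamma<\infty$, then $k=o(n)$. On the remaining units, use the prior of Lemma A4 with $s=n^{1/2}$ and independent uniform signs $u$. The two blocks of units are independent given $Z$, so their posterior variances add. Hence $n^2\mathcal R\ge\{4-o(1)\}n+k^2/2$, and (b) follows.

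*Case 2: $\bar L=o(\bar H)$.* Now $L=\bar L=o(n)$ and $\bar H/n^{1/2}\to\infty$. Use $\bar{\mathsf P}$ with $\rho^2=\bar H/(4n)$. We may assume that $\rho\to\rho_0$, and that $T$ is either constant or tends to infinity. We first show that, for some $c>0$ and all large $n$,

$$n^2\times(\text{Bayes risk for }\tau\text{ under }\bar{\mathsf P})\ge4n+c\bar\Lambda.\tag{A7}$$

Suppose that $T$ is constant. Then $\gamma<\infty$ and $\rho_0>0$. Take $s=n^{1/2}$. By (A6) and Lemma A5(i),

$$\mathbb E\zeta^2=1+\rho_0^2(c_T-1)>1,$$

and Lemma A4 gives (A7).

Suppose instead that $T\to\infty$, and take $s^2=n+\bar\Lambda=o(n^2)$. By Lemma A5(ii), $\rho^2U_*^2$ lies between two positive constant multiples of $\bar\Lambda$ with probability tending to one. Along a further subsequence, (A6) divided by $s$ has a limit $\zeta$ with

$$\mathbb E\zeta^2\ge\lim\frac{n(1-\rho^2)+c'\bar\Lambda}{s^2}$$

for some $c'>0$. If $\gamma=\infty$, Lemma A4 gives (A7) at once. If $\gamma<\infty$, then $\rho^2=\bar\Lambda/(4nL)\to0$, and Lemma A4 again gives (A7).

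It remains to replace the average over all $v$ by an average over $N$ vectors. We use a soft-covering argument, an idea that goes back to Wyner (1975). Let $\mathsf Q$ be the law under which $Z\sim\nu$ and $(\omega,u)$ consists of independent uniform signs, independent of $Z$. Then

$$\frac{d\mathsf P_v}{d\mathsf Q}=\frac{\mu_v(Z)}{\nu(Z)}\prod_{i\in G}(1+\omega\rho v_iu_i),\qquad\int\Big(\frac{d\mathsf P_v}{d\mathsf Q}\Big)^2d\mathsf Q\le Te^{n\rho^2}.$$

Draw $v^{(1)},\dots,v^{(N)}$ independently and uniformly. By the Cauchy–Schwarz inequality and $\log N\ge\bar H-L$,

$$\mathbb E\Big\|\frac1N\sum_j\mathsf P_{v^{(j)}}-\bar{\mathsf P}\Big\|_1\le\Big(\frac{Te^{n\rho^2}}N\Big)^{1/2}\le e^{L-3\bar H/8}=o(1/n).$$

Fix a list that attains this bound. The potential outcomes are generated from $u$ in a way that does not depend on $v$. Estimators may be truncated to $[-2,2]$, so the loss is at most $16$. The Bayes risks under the two mixtures therefore differ by $o(1/n)$.

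Under each $\mathsf P_{v^{(j)}}$, the potential outcomes are independent of $Z\sim\mu_{v^{(j)}}$. The Bayes risk of the finite mixture is thus a lower bound for $\mathcal R$, and (A7) gives (b). ∎

**Proof of Theorem 3.** For (i), use all the designs $\mu_v$, with $\rho=1$ and $s=n^{1/2}$. By (A6) and Lemma A5(i), $\mathbb E\zeta^2=c_T$. Lemma A4 bounds the Bayes risk below by $\{4c_T-o(1)\}/n$.

For (ii), the assumption yields a pseudorandom generator (Håstad et al. 1999). This is a polynomial-time map from $\lceil n^\beta\rceil$ bits to $n-1$ signs whose output on a uniform seed is indistinguishable from uniform signs: every family of polynomial-size circuits has advantage $n^{-\omega(1)}$. Let the list consist of the $\mu_v$ with $v$ ranging over the outputs of all seeds.

Given an estimator computed by polynomial-size circuits, consider the following test of an input $v$. It generates the potential outcomes and $Z$ as in (i), evaluates the truncated estimator $\tilde\tau$, and accepts with probability $(\tilde\tau-\tau)^2/16$. The test has polynomial size, up to exponentially small sampling error. The average risks under uniform and pseudorandom $v$ therefore differ by $n^{-\omega(1)}$. The first is at least $\{4c_T-o(1)\}/n$ by the proof of (i), and the second is at most the worst-case risk over the list. ∎

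## A3. Proof for the large-sample inference

Fix an arbitrary sequence of true indices. All the stochastic bounds below are uniform in this choice.

**Lemma A6.** We have

$$\hat Q=n^2V_*+\|t\|^2+O_{\mathbb P}(n\delta_n),\qquad\max_j\|P_j\hat t\|^2=\max_j\|P_jt\|^2+O_{\mathbb P}(n\delta_n).$$

*Proof.* The $i$th coordinate of $\hat y-y$ is a fixed bounded multiple of $Z_i-r_1$. By (A1) and a union bound,

$$\max_j|(P_jy)^\top(\hat y-y)|=O_{\mathbb P}\{(nH)^{1/2}\}.$$

The unit sphere of $\mathcal S_j$ has a $1/2$-net with at most $5^K$ points. A union bound over these nets gives $\max_j\|P_j(\hat y-y)\|^2=O_{\mathbb P}(K+H)$. Hence

$$\max_j\big|\|P_j\hat y\|^2-\|P_jy\|^2\big|=O_{\mathbb P}(n\delta_n).$$

The same argument applies to $\hat t$. Finally, $\|\hat t\|^2$ is an affine function of $Z$ with bounded coefficients, so (A1) gives

$$\|\hat t\|^2=\frac{\|Y(1)\|^2}{r_1}+\frac{\|Y(0)\|^2}{r_0}+O_{\mathbb P}\{(nL)^{1/2}\}.$$

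The sum of the first two terms equals $\|y\|^2/(r_1r_0)+\|t\|^2$. The lemma now follows from (3). ∎

**Proof of Theorem 4.** Put $s^2=n^2V_*$. Condition 1 gives $1\le\Lambda\le n\delta_n=o(s^2)$. Thus $s\to\infty$, and $R/s\to0$ in probability. The statement about $\hat V$ follows from Lemma A6.

Put $v=\langle X\rangle/s^2$. By Lemmas A3 and A6,

$$(v-1)_+=o_{\mathbb P}(1),\qquad\hat W/V_*=(1-v)_++o_{\mathbb P}(1).$$

Consequently,

$$V_*^{-1/2}(\check\tau-\tau)=X/s+(1-v)_+^{1/2}\xi+o_{\mathbb P}(1).$$

Write $\xi=n^{-1/2}\sum_{l\le n}\xi_l$ with independent standard Gaussian $\xi_l$. Append the $n$ increments $(1-v)_+^{1/2}n^{-1/2}\xi_l$ to the $n$ increments of $X/s$. The result is a martingale difference array whose total conditional variance, $\max(v,1)$, tends to $1$ in probability.

The first $n$ increments are bounded by $C/s\to0$. The others are conditionally Gaussian with variance at most $1/n$. The conditional Lindeberg condition therefore holds. These are the two hypotheses of the martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1), which gives (i). Part (ii) follows from (i).

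For (iii), note that $\check\tau-\hat\tau_f$ is symmetric given the data. Hence

$$\mathbb P(|\hat\tau_f-\tau|>z_{1-\alpha/4}\hat V^{1/2})\le2\,\mathbb P(|\check\tau-\tau|>z_{1-\alpha/4}\hat V^{1/2})\le\alpha+o(1).\qquad∎$$

**Proof of Corollary 2.** We use the following bound of Haussler (1995). For any probability measure and any $\varepsilon\in(0,1]$, a class of sets of Vapnik–Chervonenkis dimension at most $d$ contains an $\varepsilon$-cover, in the measure of symmetric difference, with at most $e(d+1)(2e/\varepsilon)^d$ members.

Put $\varepsilon_n=dL^2/n\to0$, and apply the bound with the measure $\nu\otimes\nu$ and $\varepsilon=\varepsilon_n/T^2$. List the best-choice designs for all imbalance measures in the cover and all numbers of draws up to $T$. Then

$$\Lambda\le CdL\{L+\log(1/\varepsilon_n)\}\le Cn\varepsilon_n\{1+\log(1/\varepsilon_n)\}=o(n).$$

By exchangeability of the draws, breaking ties in favor of the earliest draw does not change the law of $Z$. The selected draw is then determined by fewer than $T^2$ pairwise comparisons. A measure in $\mathcal M$ and its nearest member of the cover therefore select the same draw with probability at least $1-\varepsilon_n$. The two designs are within $\varepsilon_n$ in total variation, so every conclusion of Theorem 4 transfers. ∎

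## A4. Proof for the remarks

**Proof of Remark 1.** Let rule $j$ use $T_j\le T$ draws. At step $i$, complete $(Z_1,\dots,Z_{i-1})$ uniformly at random. Let the completion compete with $T_j-1$ fresh complete randomizations, and keep it if it wins.

An assignment $z$ wins with probability $\mu_j(z)/\{T_j\nu(z)\}$. A kept completion therefore has the conditional law of $\mu_j$ given the history. The probability of keeping a completion is $\ell/T_j$, where $\ell$ is the ratio of the probabilities of the history under $\mu_j$ and under $\nu$. Note that $\mathbb E_j\ell^{-1}\le1$.

Make $\lceil n^2T\rceil$ attempts, and suppose that $k$ are kept. Let $\hat p_{ij}$ be the fraction of kept completions that treat unit $i$, and let $\hat p_{ij}=q_i$ if $k=0$. Given the history, $k$ is binomial, so

$$\mathbb E_j(\hat p_{ij}-p_{ij})^2\le\mathbb E_j\frac1{k+1}\le\frac{\mathbb E_j\ell^{-1}}{n^2}\le\frac1{n^2}.$$

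Thus $\Delta=\sum_i|\hat p_{ij}-p_{ij}|$ satisfies $\mathbb E_j\Delta^2\le1$.

Include the simulation randomness in $\mathcal F_0$, and use $\hat p_{ij}$ in (7). The only step of the proofs that changes is (A3), whose right side gains a term $C(1+\lambda)\Delta$. This term has second moment at most $C\Lambda$, so Lemma A3 still holds. ∎

**Proof of Remark 2.** Let $\nu$ be the average of the $N$ designs, and let $q_i$ be its conditional treatment probabilities. Each $q_i$ is a convex combination of the $p_{ij}$, so it lies in $[\eta,1-\eta]$ and $b=0$. Inequality (2) holds with $T=3N$. Lemma A1, the bound on $D$ in Lemma A2, and Lemma A3(i) use nothing else about $\nu$. Therefore $\mathbb E_j(X+R)^2\le Cn+C\log^2(3N)$. ∎
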